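# Capacitated vertex covering beyond trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guha, Hassin, Khuller and Or showed that capacitated vertex cover with edge demands is NP-hard on trees, but polynomial on trees with unit weights. We determine how far beyond trees one can go, for simple graphs, soft capacities and binary input. We give a polynomial-time approximation scheme on every proper minor-closed class. For unsplittable demands and bounded treewidth it takes time $N^{O(1/\varepsilon)}$ on inputs of length $N$, and under the Exponential Time Hypothesis the order of this exponent is optimal. Unless P = NP, a minor-closed class admits a fully polynomial scheme, or an exact polynomial algorithm for unit weights, precisely when it omits some $K_{2,t}$ and, if demands are splittable, also some crossed ladder. On bipartite graphs no polynomial algorithm has ratio 1.278 unless P = NP, even with unit demands and uniform capacities.

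*Keywords:* Capacitated vertex cover; Lower bound; Approximation scheme; Graph minor

## 1. Introduction

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges. Each vertex $v$ has a weight $w_v$ and a capacity $k_v$, and each edge $e$ has a demand $d_e$. These are positive integers written in binary. An *assignment* divides each edge $e=uv$ into nonnegative real *shares* with $y_{eu}+y_{ev}=d_e$. In the *splittable* model any division is admissible, while in the *unsplittable* model one share must be zero. The *load* of $v$ is $\ell_v=\sum_e y_{ev}$. It requires $x_v=\lceil \ell_v/k_v\rceil$ copies of $v$, and we call $v$ *open* if $x_v>0$. The CAPACITATED VERTEX COVER problem asks for an assignment of minimum cost $\sum_v w_vx_v$.

The problem is due to Guha, Hassin, Khuller and Or [9], who gave a 2-approximation for unit demands and a 3-approximation for unsplittable demands. On general graphs, no ratio below 2 is possible under the Unique Games Conjecture [14]. On trees, they proved NP-hardness in both models and solved the unit-weight case exactly. They also asked which good properties of vertex cover, such as its tractability on bipartite graphs, survive the addition of capacities.

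The closest later work concerns capacitated domination. There is an approximation scheme on trees [13]. On planar graphs there are a pseudo-polynomial scheme [11] and a constant-factor approximation [12]. Becker [3] gave polynomial-time approximation schemes (PTASs) for planar versions of domination and vertex cover in which capacities and demands are bounded by constants. Dom et al. [7] proved W[1]-hardness in the treewidth when each vertex has only one copy. Rounding loads inside a dynamic program, as done by Lampis [16], handles large numbers by slightly exceeding the capacities. In our problem a slight excess can double the cost.

We write $N$ for the input length and $D$ for the total demand. For $Z\subseteq V$, the edges inside $Z$ form $E(Z)$ and those leaving it form $\delta(Z)$. By the max-flow min-cut theorem, a splittable assignment with loads at most $\kappa_v$ exists if and only if

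$$\kappa(Z)\ge d(E(Z))\qquad\text{for all }Z\subseteq V. \tag{1}$$

It can be chosen integral if $\kappa$ is integral. The *crossed ladder* $\mathcal L_t$ has $t$ levels of two vertices each, with all four edges between consecutive levels.

### 1.1. Summary of results

Assume P ≠ NP, and let $\mathcal G$ be a minor-closed class of simple graphs. We obtain the following classification, in which FPTAS stands for a fully polynomial scheme.

| Algorithm on $\mathcal G$ | Unsplittable model | Splittable model |
|---|---|---|
| Exact and polynomial, unit weights | iff $\mathcal G$ omits some $K_{2,t}$ | iff $\mathcal G$ omits some $K_{2,t}$ and some $\mathcal L_t$ |
| FPTAS, arbitrary weights | same condition | same condition |
| PTAS, arbitrary weights | iff $\mathcal G$ omits some graph | iff $\mathcal G$ omits some graph |

Necessity in the last row is just the APX-hardness of vertex cover. Outerplanar graphs satisfy all the conditions. Crossed ladders have no $K_{2,5}$ minor, being subgraphs of Ding's type-I graphs [5]. So on them, with unit weights, permission to split demands turns a polynomial problem into an NP-hard one.

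For unsplittable demands our PTAS takes time $N^{O(1/\varepsilon^2)}$ on planar graphs and $N^{O(1/\varepsilon)}$ at any fixed treewidth. Under the Exponential Time Hypothesis (ETH), the latter exponent cannot be made $o(1/\varepsilon)$ even at treewidth two. We also answer the question about bipartite graphs: unless P = NP, they admit no PTAS.

Two ideas drive the algorithms. For the PTAS, a vertex pays a neighbor to take over the largest amount that can be moved cheaply, and the room gained absorbs all its rounding errors. For the exact algorithms, we count the hyperplanes that bound the set of feasible boundary loads. They are few, even though that set is defined by exponentially many solutions.

## 2. Lower bounds

The first reduction adapts the pairing $M\pm a_i$ familiar from two-dimensional knapsack (see [15]).

**Theorem 2.1.** *Under ETH, in either model, no algorithm finds a $(1+\varepsilon)$-approximation on the graphs $K_{2,n}$ in time $f(\varepsilon)N^{o(1/\varepsilon)}$.*

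**Proof.** Given nonnegative integers $a_1,\dots,a_n,s$ of $O(j\log n)$ bits, the $j$-SUM problem asks whether some $j$ of the $a_i$ sum to $s$. Under ETH it has no $f(j)n^{o(j)}$ algorithm [17]. Assume $n>3j+2$, and let $M=2(s+\max_i a_i)+1$.

Create hubs $u,v$ of weight $j+1$, and $n$ middle vertices of weight 1 and capacity $2M$. Join middle vertex $i$ to $u$ with demand $M+a_i$ and to $v$ with demand $M-a_i$. The capacities of $u$ and $v$ are their total incident demands less $jM+s$ and $jM-s$, respectively.

Consider an assignment of cost at most $3j+2$. Not all middle vertices are open, so both hubs are. Hence each hub has exactly one copy, and the set $I$ of open middle vertices has size at most $j$. The hub capacities require

$$\sum_{i\in I}(M+a_i)\ge jM+s,\qquad \sum_{i\in I}(M-a_i)\ge jM-s.$$

Thus $|I|=j$ and $\sum_{i\in I}a_i=s$. Conversely, such a set gives an unsplittable assignment of cost $3j+2$. Take $\varepsilon=1/(3j+3)$. □

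**Theorem 2.2.** *In either model, the problem is NP-hard on subgraphs of the graphs $K_{2,n}$, even with unit weights and uniform capacities.*

**Proof.** Take a SUBSET SUM instance with positive integers $a_1,\dots,a_n$ and target $0<s\le\sum_i a_i$. All capacities are $k=1+\sum_i a_i$. Join middle vertex $i$ to hubs $u$ and $v$ with demands $a_i$ and $k-a_i$. Attach a leaf to $u$ with demand $k-s$, and a leaf to $v$ with demand $s$.

The total demand is $(n+1)k$, so the cost is at most $n+1$ exactly when every load is a multiple of $k$. In that case the leaves have load zero, and each middle vertex takes both its edges or nothing. If $I$ is the set of those taking nothing, then $\ell_u=k-s+\sum_{i\in I}a_i$. This is a multiple of $k$ exactly when $\sum_{i\in I}a_i=s$, and then $\ell_v$ is a multiple as well. □

**Theorem 2.3.** *The splittable problem with unit weights is NP-hard on subgraphs of crossed ladders.*

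**Proof.** Given positive integers $a_1,\dots,a_n$, PARTITION asks for signs $\sigma_i$ with $\sum_i\sigma_ia_i=0$. Put $A=\sum_i a_i$ and $M=(n+2)A$.

We first build an instance in which each vertex $z$ has a free *allowance* $s_z<k_z$, so that $j$ paid copies support load $s_z+jk_z$. The levels are

$$\{u_0,v_0\},\{p_1,q_1\},\{u_1,v_1\},\dots,\{p_n,q_n\},\{u_n,v_n\}.$$

Edges at the $u_i$ have demand $4M$, and edges at the $v_i$ have demand $2M$.

| Vertex | Allowance | Capacity |
|---|---|---|
| $u_i,v_i$ with $i\in\{0,n\}$ | $3M$ | $7M$ |
| other $u_i,v_i$ | $6M$ | $7M$ |
| $p_i$ | $2M+a_i$ | $8M+a_i$ |
| $q_i$ | $2M-a_i$ | $8M-a_i$ |

We claim that $n$ paid copies suffice exactly when the signs exist.

Suppose that they suffice. The total demand is $24nM$ and the allowances sum to $16nM$. Since $(n-1)(8M+A)+7M<8nM$, there are exactly $n$ copies, all at vertices $p_i,q_i$. For $0<i<n$, apply (1) to the levels up to $\{u_i,v_i\}$. They need paid capacity $8iM-6M$, and hence at least $i$ copies. Symmetrically, the levels from $\{u_i,v_i\}$ onward need $n-i$ copies. So each pair $\{p_i,q_i\}$ has exactly one.

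Call the vertex with the copy *high* and the other *low*. Let $\sigma_i=1$ if $q_i$ is high, and $\sigma_i=-1$ otherwise. Applied to the whole graph, (1) gives $\sum_i\sigma_ia_i\le0$. The low vertices and the $u_i$ induce demand $8nM$ and have total allowance $8nM+\sum_i\sigma_ia_i$. Hence the sum is zero.

Conversely, given the signs, buy the corresponding high vertices. Give each edge between a $u_i$ and a high vertex to the high vertex, and each edge between a $v_i$ and a low vertex to $v_i$. Two paths remain, and we fill the vertices of each from left to right.

- On the path through the $u_i$, the $i$th low vertex has room $2M+\sigma_ia_i$. Each edge is split as $3M$ and $M$, up to a shift of at most $A$.
- On the other path, the ends have room $M$, the inner $v_i$ have room $2M$, and the $i$th high vertex has room $2M-2\sigma_ia_i$. Each edge is split evenly, up to a shift of at most $2A$.

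All shares are nonnegative, and both final shifts are zero. This proves the claim.

To remove the allowances, replace each vertex $z$ by two vertices $z^-,z^+$ of capacity $k_z$, joined by an edge of demand $2k_z-s_z$. The edges to the previous level go to $z^-$, and those to the next level go to $z^+$. The new graph is a subgraph of $\mathcal L_{4n+2}$.

Each pair needs two copies, which leave exactly $s_z$ for its other edges. So an assignment of cost at most $2(4n+2)+n$ yields a solution with at most $n$ paid copies. In the solution constructed above, each vertex receives at most $6M\le k_z$ from either adjacent level. Thus $z^-$ and $z^+$ can each hold their outside shares, and the new edge fits into the remaining room. The optimum is therefore at most $9n+4$ exactly when the signs exist. □

The last bound uses the method of Guha and Khuller [10] for facility location.

**Theorem 2.4.** *Let $\rho=1.2784\ldots$ solve $\rho=1+e^{-\rho}$. Unless P = NP, there is no polynomial $\alpha$-approximation with $\alpha<\rho$ on weighted bipartite graphs, even with unit demands and uniform capacities.*

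**Proof.** For every fixed $\xi>0$, it is NP-hard to approximate set cover on $n$ elements within $(1-\xi)\ln n$ [6]. Guess the optimum $s$, and cover the elements in rounds. Put $\gamma=\rho-1$.

When $r$ elements remain, form their incidence graph with the sets. Give every vertex capacity $K$, the maximum degree, and attach leaves to each element until its degree is $K+1$. Sets have weight $\gamma r/s$ and all other vertices have weight 1. Moving an edge from a leaf to its element never increases the cost, so we assume that no leaf is open. An element then costs 1 if an open set relieves it of an edge, and 2 if it lies in no open set. The optimum is at most $\rho r$.

Suppose the algorithm opens $\beta s$ sets and leaves $\phi r$ elements uncovered. Then $\gamma\beta+\phi\le\alpha\rho-1$, so $\beta<3$. The function $\gamma\beta+e^{-\beta}$ has minimum $\rho^2-1$. With $\eta=\rho(\rho-\alpha)$ we get

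$$\phi\le e^{-\beta}-\eta\le e^{-\beta-\eta}\le e^{-(1+\eta/3)\beta}.$$

Replacing $\gamma$ by a close rational, so that the weights scale to integers, changes $\eta$ arbitrarily little. Each round makes progress, and all rounds together use at most $s\,(3+\ln n/(1+\eta/3))$ sets. This contradicts the hardness of set cover. □

## 3. An approximation scheme

A graph is *$g$-degenerate* if every nonempty subgraph has a vertex of degree at most $g$. Graphs of treewidth $h$ are $h$-degenerate.

**Theorem 3.1.** *On simple $g$-degenerate graphs of treewidth $h$, a $(1+\varepsilon)$-approximation can be found in time $N^{O(hg/\varepsilon)}$ for unsplittable demands, and in time $N^{O(h(g/\varepsilon)^4)}$ for splittable demands.*

**Proof.** Lemma 3.2 handles the case in which every edge has a short list of possible splits. An unsplittable edge has two, and Lemma 3.3 supplies lists for splittable edges. Apply both with accuracy $\Theta(\varepsilon/g)$. □

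Assume that $1/\varepsilon$ is an integer. The *price* of a share is $\pi_{eu}=w_u\lceil y_{eu}/k_u\rceil$, the cost of placing it on new copies of $u$. Let $a_{eu}(\tau)$ be the largest admissible share of $e$ whose price at $u$ is at most $\tau$. For an assignment of cost $C$ and an open vertex $v$, define

$$L_v=w_vx_v+\sum_{e=uv}\min(\pi_{eu},w_v).$$

A term of the sum is zero if $u$ is closed. Otherwise it is at most $w_uy_{eu}/k_u+\min(w_u,w_v)$. Orienting the edges with outdegree at most $g$ shows that $\sum\min(w_u,w_v)\le gC$, where the sum is over edges with two open ends. Hence

$$\sum_vL_v\le(2g+2)C. \tag{2}$$

**Lemma 3.2.** *Suppose each edge has a list of at most $\Lambda$ admissible splits, and some assignment $y$ drawn from the lists costs $C$. Then an assignment of cost at most $(1+8(g+1)\varepsilon)C$ can be found in time $(N\Lambda)^{O(h/\varepsilon)}$.*

**Proof.** We give each vertex a *certificate*, which determines a charge and a test on the incident splits. There are three kinds. We describe each by showing how it is obtained from $y$.

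*Closed vertices.* The charge is zero, and the test is that all shares of $v$ are zero.

*Open vertices with $w_v\le\varepsilon L_v$.* The certificate is the least number $b=(1+\varepsilon)^i\ge\ell_v$ with integer $i\ge0$. The test is

$$\sum_e\lceil ny_{ev}/(\varepsilon b)\rceil\le n/\varepsilon+n.$$

It holds for $y$, and it implies a load of at most $(1+\varepsilon)b$. The charge is $w_v\lceil(1+\varepsilon)b/k_v\rceil\le w_vx_v+4\varepsilon L_v$.

*Open vertices with $w_v>\varepsilon L_v$.* Here $x_v<1/\varepsilon$. Let $\tau$ be the power of two in $[\varepsilon L_v,2\varepsilon L_v)$. Call $e=uv$ *expensive* if $\pi_{eu}>\tau$, and *cheap* otherwise. Each expensive edge adds more than $\varepsilon L_v$ to $L_v$, so there are fewer than $1/\varepsilon$ of them. For a cheap edge put $\phi_e=a_{eu}(\tau)-y_{eu}\ge0$. Then

$$\ell_v=b+\sum_{e\text{ cheap}}\phi_e,\qquad\text{where}\quad b=\sum_{e\text{ expensive}}y_{ev}+\sum_{e=uv\text{ cheap}}\bigl(d_e-a_{eu}(\tau)\bigr).$$

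Let $\sigma$ be the largest $\phi_e$, attained at $e^*$. The certificate consists of $x_v$, $\tau$, the expensive edges and $e^*$, together with the splits of these edges. It determines $b$ and $\sigma$. The test requires the recorded splits, $0\le\phi_e\le\sigma$ on the cheap edges, and

$$b+\frac{\sigma}{n}\sum_{e\text{ cheap}}\left\lceil\frac{n\phi_e}{\sigma}\right\rceil-\sigma\le k_vx_v.$$

If $\sigma=0$ or no edge is cheap, the left side is just $b$. The test holds for $y$, since rounding adds at most $\sigma$. The charge is $w_vx_v+\tau$.

Any listed assignment that passes all its tests can be repaired so that it costs at most the total charge. A vertex $v$ of the third kind with $\sigma>0$ gives the other end $u$ of $e^*$ the share $a_{e^*u}(\tau)$, placed on new copies costing at most $\tau$. This lowers the load of $v$ by $\sigma$. If both ends select the same edge, one repair suffices, because it moves the entire share of the other end to new copies.

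Each vertex has $(N\Lambda)^{O(1/\varepsilon)}$ possible certificates. Each test restricts individual splits and bounds one sum of nonnegative integers by $O(n^2+n/\varepsilon)$. We minimize the total charge by dynamic programming on a tree decomposition of width $O(h)$. A state holds a certificate and a partial sum for each bag vertex, and the split of an edge is chosen when the edge is introduced. By (2), the minimum is at most $C+4\varepsilon(2g+2)C$. □

**Lemma 3.3.** *In the splittable model one can compute, in time $N^{O(1/\varepsilon^3)}$, lists that contain an assignment of cost $(1+O(g\varepsilon))\mathrm{OPT}$.*

**Proof.** Take an integral optimum $y$. By shifting shares around cycles, assume that the edges with two positive shares form a forest, and root its trees. Throughout the proof, $x_v$ and $L_v$ refer to this optimum. Call a number *short* if it is $j2^i$ with integers $i,j$ satisfying $|j|\le3n^3/\varepsilon$ and $1/(2n)<2^i\le D$.

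*Making the trees shallow.* Mark the open vertices with $w_v\le\varepsilon L_v$. Also mark the open vertices in the lightest residue class of depths modulo $1/\varepsilon$. The marked vertices have weight $O(g\varepsilon)\mathrm{OPT}$. On each forest edge with a marked end, one marked end raises its share, by a factor of at most $1+\varepsilon$, to a short integer or to $d_e$. A marked vertex pays at most $\varepsilon w_vx_v+w_v$ for this, and prices at most double. From now on, $y$ and $\pi$ refer to the resulting assignment.

Let $F$ be the forest left after deleting the marked vertices. Its trees have fewer than $1/\varepsilon$ levels. For a non-root vertex $u$ of $F$, let $e_u$ be its parent edge and $f_u$ its share of that edge. Let $W_u$ be the sum of $L_z$ over its subtree, and let $\tau_u$ be the power of two in $[\varepsilon^2W_u,2\varepsilon^2W_u)$. By (2), $\sum_u\tau_u=O(g\varepsilon)\mathrm{OPT}$.

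*A reference value for $f_u$.* Fix $u$. At a vertex $z$ of its subtree, call an edge $e=zz'\ne e_z$ expensive if $\pi_{ez'}>\tau_u$, and cheap otherwise. Let $Q$ be the set of vertices reached from $u$ by descending along expensive edges of $F$.

Every $z\in Q\setminus\{u\}$ has $w_zx_z>\tau_u$ and $x_z<1/\varepsilon$, so $w_z>\varepsilon\tau_u$. Hence $z$ has at most $2L_z/(\varepsilon\tau_u)$ expensive edges. The vertex $u$ has at most $2L_u/\min(\tau_u,w_u)$. Altogether there are $O(1/\varepsilon^3)$ expensive edges at $Q$.

Let $f_u^*\ge f_u$ be the largest share of $e_u$ that $u$ can take under the following rules.

- Each $z\in Q$ has load at most $k_zx_z$.
- The edges of $F$ inside $Q$ may be split arbitrarily.
- Every other edge $e=zz'\ne e_u$ contributes $y_{ez}$ to the load of $z\in Q$ if it is expensive at $z$, and $d_e-a_{ez'}(\tau_u)$ if it is cheap at $z$.

This flow problem is determined by $u$, $e_u$, $\tau_u$, the expensive edges, which of them lie in $F$, the shares of the others, and the $x_z$ on $Q$. So we can list $N^{O(1/\varepsilon^3)}$ candidates that include $f_u^*$.

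Decompose the increase $f_u^*-f_u$ into flows that descend to vertices of $Q$. At such a vertex $z$, flow is absorbed by at most $n$ *outlets*. These are the spare capacity of $z$ and its cheap edges $e=zz'$, which have room $a_{ez'}(\tau_u)-y_{ez'}$. Therefore a single path and outlet can carry $(f_u^*-f_u)/n^2$. If this amount is positive and the outlet is an edge $e$, we *buy* the outlet: we pay at most $\tau_u$ for copies of $z'$ reserved for $e$. Do this for every $u$.

*Rounding.* A *route* for $u$ starts with $e_u$, descends in $F$, and ends in spare capacity or in a bought outlet. In the latter case its last edge is the edge of that outlet, which may be $e_u$ itself or may lie outside $F$. The *width* of a route is the largest amount that can be shifted along it starting from $y$. Let $\beta_u$ be the largest width, an integer. Then $f_u^*-f_u\le n^2\beta_u$.

Process the vertices from the roots down. For each $u$ we shift at most $\beta_u/n$ along a widest route. There are at most $n$ shifts, so together they are feasible. An earlier route through $e_u$ has a suffix that is a route for $u$, and so has width at most $\beta_u$. Thus, when $u$ is processed, its share has grown by at most $\beta_u$, and lies within $n^2\beta_u$ of $f_u^*$.

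If $\beta_u=0$, the share equals $f_u^*$. Otherwise let $\sigma$ be the power of two in $(\beta_u/(2n),\beta_u/n]$. Shift less than $\sigma$ so that the share becomes $f_u^*+j\sigma$ for an integer $j$. Since $|j|\le2n^3+1$, the number $j\sigma$ is short. No later route uses $e_u$.

An edge outside $F$ is unsplit in $y$ or has a marked end, so outlets are bought on it in at most one direction. If any were bought, raise the receiving share to the largest corresponding value $a_{ez'}(\tau_u)$.

Now every edge has a share that is zero, a short number, some $a_{ez'}(2^i)$, or a candidate plus a short number. These values form the lists. The total extra cost is $O(g\varepsilon)\mathrm{OPT}$. □

### 3.1. Excluded minors

A *layering* assigns integers to the vertices so that adjacent vertices differ by at most one. Dvořák [8] studies the following game, for a fixed computable sequence $r_1,r_2,\dots$. In round $i$, the first player either deletes a vertex or presents a layering. In the second case the opponent keeps at most $r_i$ consecutive layers and deletes the rest. Dvořák proves that on every proper minor-closed class, the first player has a polynomial-time strategy that empties the graph within a constant number $h$ of rounds. We combine this with Baker's shifting technique [2].

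**Theorem 3.4.** *In both models there is a PTAS on every proper minor-closed class of simple graphs. On planar graphs it takes time $N^{O(1/\varepsilon^2)}$ for unsplittable demands and $N^{O(1/\varepsilon^5)}$ for splittable demands.*

**Proof.** Let $s_i=2^i/\varepsilon$ and $r_i=s_i+1$, and choose independent uniform offsets $o_i$ modulo $s_i$. Following the strategy, we recursively build a graph $G'$. Each vertex of $G$ has one or more *clones* in $G'$, with the same weight and capacity, and each edge appears once.

When the strategy deletes $v$, recurse on the rest and restore $v$, attaching each edge $uv$ to one clone of $u$. When it presents a layering in round $i$, recurse separately on the windows $[o_i+js_i,\,o_i+(j+1)s_i]$. Take the disjoint union of the results, keeping one occurrence of each edge.

By induction, $G'$ has treewidth at most $h$. In round $i$ a vertex falls into two windows with probability at most $1/s_i$. Its expected number of clones is therefore at most $\prod_i(1+1/s_i)\le e^\varepsilon$. Under an optimal assignment of $G$, no clone costs more than its original. So some choice of offsets gives $\mathrm{OPT}(G')\le e^\varepsilon\,\mathrm{OPT}(G)$.

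Try all offsets, apply Theorem 3.1, and merge the clones, which does not increase the cost. On planar graphs one breadth-first layering suffices, since its windows are 5-degenerate and have treewidth $O(1/\varepsilon)$. Rescaling $\varepsilon$ completes the proof. □

## 4. Exact algorithms and fully polynomial schemes

Call a minor-closed class *narrow* for the unsplittable model if it omits some $K_{2,t}$. Call it narrow for the splittable model if it also omits some $\mathcal L_t$. We may use the same $t\ge3$ in both conditions.

**Theorem 4.1.** *Fix a model and a minor-closed class of simple graphs. If the class is narrow, there is an FPTAS, and the unit-weight problem is solvable in polynomial time. Otherwise neither holds, unless P = NP.*

**Proof.** The negative part follows from Theorems 2.2 and 2.3. Their cost thresholds are polynomially bounded, so they exclude an FPTAS as well.

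For the positive part we use Lemma 4.2, which solves a more general problem in time polynomial in $N$ and a budget $B$. To obtain an FPTAS, guess a power of two $A$ with $\mathrm{OPT}\le A<2\,\mathrm{OPT}$. Round the total cost of each vertex up to a multiple of $\varepsilon A/(2n)$. In these units the optimum is at most $2n/\varepsilon+n$, and the error is at most $\varepsilon\,\mathrm{OPT}$.

With unit weights the optimum may be exponential, so we first reduce it. Let $e=uv$ with $k_u\le k_v$.

In the splittable model, moving $k_u$ units from $u$ to $v$ never increases the cost, so some optimum has $y_{eu}<k_u$. If $d_e\ge2k_v$, then lowering $d_e$ by $k_v$ lowers the optimum by exactly one. By removing a suitable multiple of $k_v$ from each edge we reach $\mathrm{OPT}\le2m$.

In the unsplittable model, suppose $\lfloor d_e/k_u\rfloor>\lfloor d_e/k_v\rfloor$. Then moving $e$ to $v$ never increases the cost. We pay for its whole copies there and leave a fixed load $d_e\bmod k_v$. If the two floors are equal, we pay their common value and leave an edge of size $d_e\bmod k_u$ at $u$ and size $d_e\bmod k_v$ at $v$. The remaining optimum is at most $m$. □

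A graph with no $K_{2,t}$ minor has treewidth at most $2t-2$ [4]. Hence we can compute a *branch decomposition* of width at most $q=2t-1$. This is a rooted binary tree whose leaves are the edges of $G$, such that the subgraph below any node shares at most $q$ *boundary* vertices with the other edges.

**Lemma 4.2.** *Give each vertex a nondecreasing, polynomial-time computable function $c_v:\mathbb N_0\to\mathbb N_0$, and extend it by $c_v(\ell)=c_v(\lceil\ell\rceil)$. On a narrow class, an assignment with $\sum_vc_v(\ell_v)\le B$ can be found, if one exists, in time polynomial in $N$ and $B$. Unsplittable edges may have different sizes at their two ends.*

**Proof.** Consider a subgraph $H$, a set $T$ of at most $q$ of its vertices, called *terminals*, and an integer $0\le c\le B$. Let $U(H,T,c)$ be the set of $z\in\mathbb R^T$ for which some assignment of $H$ satisfies

$$\ell_v\le z_v\quad(v\in T),\qquad \sum_{v\in V(H)\setminus T}c_v(\ell_v)\le c.$$

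In the unsplittable model this is a finite union of orthants. In the splittable model, fix integer load bounds $\kappa$ outside $T$ with $\sum_vc_v(\kappa_v)\le c$. By (1), the feasible $z$ form the polyhedron

$$P_\kappa=\Bigl\{z:\ z(S)\ge\max_{Z\cap T=S}\bigl[d(E(Z))-\kappa(Z\setminus T)\bigr]\text{ for all }S\subseteq T\Bigr\}, \tag{3}$$

and $U$ is the union of these. In both models, therefore, $U$ is a finite union of upward-closed polyhedra, defined by inequalities $z(S)\ge\gamma$ with integers $\gamma$ of polynomial length.

A hyperplane $z(S)=\gamma$ is a *wall* of $U$ if, near one of its points, $U$ coincides with the half-space $z(S)\ge\gamma$. We call such a point a *witness*. Every boundary point of $U$ outside a set of codimension two is a witness, and $U$ is the closure of its interior. So $U$ is a union of closed cells of the arrangement of its walls. By Lemma 4.3, this description has size bounded by one fixed polynomial.

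We compute these descriptions up the branch decomposition, with the boundary vertices as terminals. Leaves are immediate. At an inner node, choose a cost and a cell for each child, and a cost $j_v$ for each vertex that ceases to be a terminal, with total cost at most $c$. Require the sum of the children's vectors to be at most $z_v$ at each remaining terminal. At each former terminal, require it to be at most the largest load costing at most $j_v$.

Eliminating the children's $O(q)$ variables expresses $U$ as a union of polynomially many polyhedra. The dimension is fixed, so in polynomial time we can build the arrangement of their hyperplanes and test which cells lie in $U$. The walls are the hyperplanes that separate such a cell from an adjacent cell outside $U$. We discard all other hyperplanes before continuing.

At the root $T=\emptyset$, and we learn whether an assignment exists. To find one, use self-reduction. In the unsplittable model, fix the edges one at a time by deleting an edge and shifting the function at its chosen end. In the splittable model, fix the vertex costs one at a time and finish with a flow computation. □

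The lemma also covers orientation to minimize the maximum load. Asahiro et al. [1] solve that problem on cacti and report weak NP-hardness on outerplanar graphs. Unless P = NP, such hardness therefore needs parallel edges.

A *side* of a connected graph is a set $X$ such that $X$ and its complement are nonempty and connected. The cut $\delta(X)$ is then a *bond*. The bonds of a disconnected graph are those of its components.

**Lemma 4.3.** *On a narrow class, the number of walls of $U(H,T,c)$ is bounded by a polynomial in $n$ and $B$.*

**Proof.** *Unsplittable demands.* Every wall has the form $z_v=\gamma$. By Lemma 5.1 we can fix a set $R$ with $R\cap T=\{v\}$ and $|\delta_H(R)|=O(qt^2\log n)$. Take an assignment that puts a witness in $U$. Fix its choices on $\delta_H(R)$, and let $c'$ be its cost on $R\setminus\{v\}$.

Then $\gamma$ is the least load of $v$ obtainable by reassigning the edges inside $R$ at cost at most $c'$. Indeed, a smaller load would put points just below the witness into $U$. So $v$ has at most $2^{|\delta_H(R)|}(B+1)$ walls.

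*Splittable demands.* First consider a wall $z(S)=\gamma$ with $S\ne T$. Some $P_\kappa$ contains a relatively open set $O$ of its witnesses. The inequality for $S$ in (3) must then have right side $\gamma$. Let $Z$ be a minimal set attaining that maximum. Every component of $H[Z]$ meets $S$, because a component without terminals contributes at most zero.

For $p\in O$, the load bounds on $Z$ sum to exactly $d(E(Z))$. So every assignment obeying $p$ and $\kappa$ gives each edge of $\delta(Z)$ wholly to its outer end. Let $R$ consist of $Z$ and the components of $H-Z$ that contain no terminal, and put

$$U'=U\Bigl(H[R],\,S,\sum_{v\in R\setminus S}c_v(\kappa_v)\Bigr).$$

Restricting the assignment shows that $p_S\in U'$ for all $p\in O$. Replacing it inside $R$ shows that $z'\in U'$ implies $(z',p_{T\setminus S})\in U$. Since $U'$ is upward closed, $z(S)=\gamma$ is a wall of $U'$, which has fewer terminals.

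We now count the possible sets $R$. The complement of $R$ consists of at most $q$ components $K$ of $H-Z$. Deleting $K$ from its component of $H$ leaves at most $q$ pieces, since each piece contains a component of $H[Z]$. The cut around each piece is a bond. Hence $\delta(R)$ is a union of at most $q^2$ bonds, and together with $S$ it determines $R$.

By Lemma 5.2, every subgraph has at most $b=n^{O(1)}$ bonds. If $\omega_{s-1}$ bounds the number of walls for fewer than $s=|T|$ terminals, then the walls with $S\ne T$ number at most

$$\mu=2^s(b+1)^{q^2}(B+1)\,\omega_{s-1}.$$

They cut space into at most $(\mu+1)^s$ open convex cells. Every wall $z(T)=\gamma$ has a witness in one of these cells.

Suppose one cell has witnesses for two values $\gamma<\gamma'$. Join a point of $U$ just above the first to a point outside $U$ just below the second, by a segment in general position. The segment leaves $U$ through a wall. Within the cell, that wall must have the form $z(T)=\gamma''$. But $z(T)$ increases along the segment, so crossing such a wall can only enter $U$, a contradiction.

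Thus we may take $\omega_s=\mu+(\mu+1)^s$. Since $\omega_1=1$ and $s\le q$, the bound is polynomial. □

## 5. Cuts and bonds

It remains to prove the two graph lemmas. Paths joined by crossing chords also appear in Ding's structure theorem [5], but our proofs do not use that theorem.

**Lemma 5.1.** *In a simple $n$-vertex graph with no $K_{2,t}$ minor, any two vertices $u,v$ are separated by a cut of at most $1+t^2\log_2(n-1)$ edges.*

**Proof.** We use induction on $n$. Remove the edge $uv$ if it is present. If $u$ and $v$ are now disconnected, we are done. Otherwise take a minimum vertex set $S$ separating them. By Menger's theorem, $|S|<t$. Let $A\ni u$ and $B\ni v$ be the components after deleting $S$. Each vertex of $S$ has neighbors in both, and by symmetry we may assume $|A|\le(n-1)/2$.

Keep only $A\cup S\cup B$, contract $S\cup B$, and remove parallel edges. By induction, some $X\subseteq A$ containing $u$ has a cut of at most $1+t^2\log_2|A|$ edges in this minor.

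For each $s\in S$, the set $B\cup(S\setminus\{s\})$ is connected. So fewer than $t$ vertices of $A$ are adjacent to both $s$ and another vertex of $S$. Restoring $uv$ and the parallel edges therefore adds at most $1+(t-1)^2\le t^2$ edges to $\delta(X)$. □

**Lemma 5.2.** *For fixed $t\ge3$, a simple graph with neither $K_{2,t}$ nor $\mathcal L_t$ as a minor has polynomially many bonds.*

**Proof.** Assume the graph is connected. Let $s\ge2$ exceed the constant in Lemma 5.3, and let $j$ be a large constant chosen below. By the Sauer–Shelah lemma, it suffices to show that the bonds shatter no set $Z$ of $2js$ edges.

Suppose they do. In a branch decomposition, cut off a lowest subtree with at least $j$ remaining edges of $Z$, and do this $s-1$ times. Each such subtree has fewer than $2j$ of them. We obtain a partition of $E$ into $s$ parts, each with at least $j$ edges of $Z$, and at most $qs$ vertices are *shared* between parts. Keep exactly $j$ edges of $Z$ in each part.

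The *type* of a side $X$ records which shared vertices lie in $X$. For each part, it also records whether the part meets $\delta(X)$, and which shared vertices are connected within the part after deleting $\delta(X)$. The number of types is bounded in terms of $q$ and $s$. Choose $j$ so that $2^j$ exceeds it.

Take $2^{js}$ sides whose bonds have distinct intersections with $Z$. More than $2^{j(s-1)}$ of them have one type. In every part, two of these bonds differ, so in part $i$ two of these sides disagree on an unshared vertex $z_i$. In particular, every bond of this type meets every part, and so both of its sides contain shared vertices.

Choose a side of this type separately for each part, and combine the choices. The result is again a side. Indeed, each vertex reaches a shared vertex without crossing the cut, and the type fixes the connections among shared vertices.

We thus obtain a side $X$ containing every $z_i$ and a side $X'$ containing none. As $X\setminus X'$ has no shared vertex, it has at least $s$ components. This contradicts Lemma 5.3. □

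**Lemma 5.3.** *Let $X,X'$ be sides of a connected graph as in Lemma 5.2. The number of components induced by $X\setminus X'$ is bounded in terms of $t$.*

**Proof.** Put $A=X\setminus X'$, $B=X'\setminus X$, $P=X\cap X'$ and $Q=V\setminus(X\cup X')$. The four unions $P\cup A$, $P\cup B$, $Q\cup A$ and $Q\cup B$ are connected.

If $P$ or $Q$ is empty, then $A$ is connected. Otherwise each component of $A$ is adjacent to both $P$ and $Q$. If $B$ is empty, then $P$ and $Q$ are connected, and $A$ has fewer than $t$ components. So assume all four sets are nonempty, and contract their components, which makes each set independent. We must bound $|A|$.

Every vertex in one of the four unions has a neighbor in the complementary union. Hence a spanning tree of any union has fewer than $t$ leaves. Otherwise its leaves, its interior and the complementary union would give a $K_{2,t}$ minor. In particular, its degrees are below $t$.

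Fix spanning trees $T_1$ of $P\cup A$ and $T_2$ of $Q\cup B$. The first shows that $|A|\le t|P|$. A spanning tree of $P\cup B$ shows that all but fewer than $t$ vertices $p\in P$ have two neighbors $b,b'\in B$. For each such $p$, let $J_p$ be the path from $b$ to $b'$ in $T_2$. It has an inner vertex $z\in Q$, which has a neighbor $a\in A$. Let $I_p$ be the path from $p$ to $a$ in $T_1$.

An edge of $T_2$ lies on fewer than $t$ paths $J_p$, since each corresponding $p$ is adjacent to both halves of the tree. So a vertex lies on fewer than $t^2$ of them. Greedy coloring in order of their topmost vertices gives a pairwise disjoint subfamily containing a $1/t^2$ fraction of the paths.

Within this subfamily, an edge of $T_1$ lies on fewer than $t$ paths $I_p$, since each corresponding $J_p$ is adjacent to both halves of $T_1$. Losing another factor $t^2$, we make the $I_p$ disjoint too.

Each tree has fewer than $t$ vertices of degree at least three, and deleting them leaves fewer than $2t$ paths. Discard the pairs $(I_p,J_p)$ that meet those vertices. If $|P|$ is large enough in terms of $t$, then $t^2$ of the remaining pairs lie on one path of $T_1$ and one path of $T_2$. By the Erdős–Szekeres theorem, $t$ of them occur in the same order on both paths, after reversing one path if necessary.

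In each pair, $z$ lies between $b$ and $b'$. So the edge $az$ crosses $pb$ or $pb'$, in the sense that their ends occur in opposite orders on the two paths. We have found two disjoint paths with $t$ successive crosses. Contracting along the paths gives an $\mathcal L_t$ minor, a contradiction. □
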